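# Softmax Patching without Compatibility: Control Lyapunov-Barrier Functions of Nearly Maximal Volume for Locally Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single smooth control Lyapunov-barrier function (CLBF) can certify all but an arbitrarily small volume of the states that can be steered to the origin inside the interior of a safe set. This holds for every smooth control-affine system with a convex input set, a compact safe set, and a smooth local stabilizer. The main result is an explicit patching theorem. Suppose that each of finitely many functions decreases under its own controller wherever it is the smallest. Averaging the controllers with softmax weights then yields a CLBF that loses at most a fraction $\varepsilon$ of the volume. No compatibility between the functions is required. For fixed functions, the softmax parameter and the feedback gain are $O(\log(1/\varepsilon))$, and the convergence time is bounded independently of $\varepsilon$. This order of gain is optimal when the region surrounds an obstacle. Suitable functions are obtained by a graph search. If all but $k$ state components are freely actuated and the safe set is convex along them, then, for a given horizon and clearance, our bound on the number of functions is exponential in $k$ rather than in the state dimension.

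## I. Introduction

A safe stabilizing controller must bring the state to an equilibrium without violating constraints. A control Lyapunov-barrier function certifies both properties through one inequality on one sublevel set. Its usefulness depends on how large that set is.

Liu and Fitzsimmons [1] enlarge the set by smoothing the constraints with a softmax, refining the result with half-space cuts, and patching the resulting control barrier function (CBF) with a control Lyapunov function (CLF). Their patching theorem requires strict compatibility: at each boundary point, one input must decrease both functions. Converse theorems relate such pairs to CLBFs [2], [3], and further constructions appear in [4], [5]. Topology limits all exact results of this kind. For example, the region of a smooth CLBF cannot surround an obstacle [6]. This raises two questions. How much of the safely controllable set can one smooth function certify, and how can that function be constructed?

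Nonsmooth certificates avoid the topological obstruction, but they are implemented by discontinuous or hybrid feedback [7], [8]. Recent work on unions of safe sets imposes compatibility conditions on the active functions [9].

The closest existence result is due to Rifford [10]. Without state constraints, he showed that a globally asymptotically controllable system can be stabilized almost globally by a feedback that is smooth away from the origin. His construction stratifies the singular set of a semiconcave CLF. The closest method is that of Rantzer and Ceragioli [11], [12], who blend controllers using given density functions; see also [13].

We replace compatibility by a volume estimate. Under a softmax average of controllers, the soft minimum of their Lyapunov functions can fail to decrease only where the flow expands volume rapidly. Since the safe set has finite volume, few trajectories are affected. This gives three results.

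1. **Patching** (Theorem 1). Any finite minimum of smooth functions satisfying a strict nonsmooth Lyapunov-barrier condition yields a smooth CLBF, up to a volume fraction $\varepsilon$. The feedback and the threshold on the softmax parameter are explicit. With a nondegenerate exponential certificate near the origin, the CLBF can be a polynomial whose degree is polynomial in $1/\varepsilon$ for the given functions (Corollary 1).

2. **Completeness** (Theorem 2 and Corollary 2). Given a smooth local stabilizer, a breadth-first search produces such functions on any compact part of the safely controllable set. Freely actuated directions along which the safe set is convex need not be gridded.

3. **Sharpness** (Proposition 2). Around an obstacle, some loss of volume is unavoidable, and the logarithmic gain is optimal for a fixed convergence time.

Corollary 2 is a counterpart of Rifford's theorem under state and input constraints. Theorems 1 and 2 add an explicit controller and quantitative bounds. The identity in Proposition 1 is the blending rule of [12] applied to exponentials, although we do not assume that the individual exponentials are density functions. We also use Zubov's integral [14], extremal aiming [15], and shortest paths on a grid as in [16].

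## II. Preliminaries and problem formulation

### A. System description

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$
where $f$ and $g$ are smooth ($C^\infty$) and $U\subseteq\mathbb R^m$ is closed and convex. Inputs are measurable and locally bounded. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\operatorname{vol}$ for Lebesgue measure.

### B. Safety constraints

The safe set $X$ is compact and has the origin in its interior. Fix $R\ge1$ with $X\subseteq B(0,R)$, and put
$$X_\delta=\{x: B(x,\delta)\subseteq X\}.$$
The *safe domain of null controllability* $\mathcal D$ is the set of initial states from which some input keeps the state in $\operatorname{int}X$ and drives it to the origin as $t\to\infty$.

### C. Problem formulation

Following [1], with input constraints added, a *CLBF* is a smooth positive definite function $W:\mathbb R^n\to\mathbb R$ whose *region* $\mathcal C=\{W\le1\}$ lies in $\operatorname{int}X$ and which satisfies
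$$\inf_{u\in U}\nabla W(x)\cdot\big(f(x)+g(x)u\big)<0\qquad\text{for all }x\in\mathcal C\setminus\{0\}.$$
No controller can safely stabilize a set larger than $\mathcal D$. We seek a CLBF for which $\mathcal D\setminus\mathcal C$ has small volume.

## III. Softmax relaxation of a minimum

### A. Min-type certificates

Let $V_0,\dots,V_N:\mathbb R^n\to\mathbb R$ and $\kappa_0,\dots,\kappa_N:\mathbb R^n\to U$ be smooth, with $N\ge1$. Write
$$V=\min_iV_i,\qquad F_i=f+g\kappa_i.$$

**Definition 1.** The pairs $(V_i,\kappa_i)$ form a *min-type certificate* if:

1. $V_0$ is positive definite, $V_i>0$ for $i\ge1$, and $\{V\le1\}\subseteq\operatorname{int}X$.
2. For every $i$ and every $x\ne0$,
$$V_i(x)=V(x)\le1\ \Longrightarrow\ \nabla V_i(x)\cdot F_i(x)<0. \tag{2}$$

No sign is imposed on $\nabla V_i\cdot F_j$ for $i\ne j$. Where two functions tie, there may be no input that decreases both. Condition (2) also has no quantifier over inputs, so it has the form used for SMT verification in [1].

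Fix $\alpha\in(0,1/4]$ with $V_i\ge3\alpha$ for all $i\ge1$. By compactness, there are $\eta\in(0,\alpha]$ and $\gamma>0$ such that
$$\alpha\le V\le1,\quad V_i\le V+\eta\ \Longrightarrow\ \nabla V_i\cdot F_i\le-\gamma. \tag{3}$$
Choose $S\ge\gamma$ and $\Delta\ge0$ such that, on $\{V\le1\}$,
$$|\nabla V_i\cdot F_j|\le S,\qquad \operatorname{div}F_i\ge-\Delta\qquad\text{for all }i,j. \tag{4}$$

### B. A divergence identity

For $\tau>0$, define
$$V_\tau=-\frac1\tau\log\sum_ie^{-\tau V_i},\qquad w_i=\frac{e^{-\tau V_i}}{\sum_je^{-\tau V_j}},\qquad F_\tau=\sum_iw_iF_i.$$
Then
$$V-\frac{\log(N+1)}\tau\le V_\tau\le V,\qquad w_i\le e^{-\tau(V_i-V)},\qquad \nabla V_\tau=\sum_iw_i\nabla V_i. \tag{5}$$

The derivative $\nabla V_\tau\cdot F_\tau$ contains all the cross terms $\nabla V_i\cdot F_j$. They cancel against the divergence.

**Proposition 1.** On $\mathbb R^n$,
$$\nabla V_\tau\cdot F_\tau-\frac1\tau\operatorname{div}F_\tau=\sum_iw_i\Big(\nabla V_i\cdot F_i-\frac1\tau\operatorname{div}F_i\Big). \tag{6}$$

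*Proof.* Substitute $\nabla w_i=\tau w_i(\nabla V_\tau-\nabla V_i)$ into
$$\operatorname{div}F_\tau=\sum_i\big(\nabla w_i\cdot F_i+w_i\operatorname{div}F_i\big).\qquad\blacksquare$$

### C. Decrease outside a small set

A negative upper bound on the left side of (6) gives a Lyapunov estimate for most initial states.

**Lemma 1.** Let $F$ be a smooth vector field on $\mathbb R^n$ with local flow $\phi_t$, and let $\Phi$ be a smooth function. Suppose that, on a bounded open set $A$,
$$\nabla\Phi\cdot F-\frac1\tau\operatorname{div}F\le-\frac{3\gamma}4,\qquad\nabla\Phi\cdot F\le S,$$
where $S\ge\gamma>0$. Let $t_A(x)$ be the first exit time from $A$. For $s>0$, let $\mathcal E$ be the set of $x\in A$ such that
$$\Phi(\phi_tx)>\Phi(x)-\frac{\gamma t}2+s\quad\text{for some }t\in[0,t_A(x)).$$
Then
$$\operatorname{vol}\mathcal E\le\frac{8S}{\gamma}\cdot\frac{\operatorname{vol}A}{e^{\tau s}-1}.$$

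*Proof.* Put $E_t(x)=\Phi(\phi_tx)-\Phi(x)+\gamma t/2$. For $t<t_A(x)$, Liouville's formula gives
$$\det D\phi_t(x)=\exp\int_0^t\operatorname{div}F(\phi_{t'}x)\,dt'\ \ge\ \exp\Big(\tau E_t(x)+\frac{\tau\gamma t}4\Big).$$
The map $\phi_t$ sends the open set $\{x\in A:t_A(x)>t\}$ injectively into $A$. The integral of its Jacobian over that set is therefore at most $\operatorname{vol}A$. Multiplying by $e^{-\tau\gamma t/4}$ and integrating in $t$ yields
$$\int_A\int_0^{t_A(x)}e^{\tau E_t(x)}\,dt\,dx\le\frac{4\operatorname{vol}A}{\tau\gamma}. \tag{7}$$

On the other hand, $E_0=0$ and $\partial_tE_t\le2S$. Hence every point $x$ of the open set $\mathcal E$ satisfies
$$e^{\tau s}-1\le2S\tau\int_0^{t_A(x)}e^{\tau E_t(x)}\,dt.$$
Integrate over $\mathcal E$ and apply (7). $\blacksquare$

## IV. Smooth patching without compatibility

### A. Patching with a volume guarantee

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $\{V_0\le\alpha\}$ and to $1$ on $\{V_0\ge2\alpha\}$. Define
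$$\kappa=(1-\chi)\kappa_0+\chi\sum_iw_i\kappa_i,\qquad F=f+g\kappa. \tag{8}$$
The feedback $\kappa$ is smooth, and it takes values in $U$ by convexity.

**Theorem 1.** Consider a min-type certificate with constants as in (3)–(4). Let $c,\varepsilon\in(0,1)$, put $s=(1-c)/4$ and $\ell=1+2/(\gamma s)$, and suppose that
$$\tau\ge\max\Big\{\frac{8\Delta}\gamma,\ \frac1\eta\log\frac{16NS}\gamma,\ \frac1s\log\Big(N+1+\frac{8S}{\gamma\varepsilon}\Big)\Big\}. \tag{9}$$
Then there is a CLBF $W$, with region $\mathcal C\subseteq\{V<1\}$, such that:

1. $\nabla W\cdot F<0$ on $\mathcal C\setminus\{0\}$, and $W=V_0/\ell$ on $\{V_0\le\alpha\}$.
2. Under (8), every trajectory from $\mathcal C$ remains in $\mathcal C$, enters $\{V_0\le\alpha\}$ by time $2\ell$, and converges to the origin.
3. $\operatorname{vol}\big(\{V\le c\}\setminus\mathcal C\big)\le\varepsilon\operatorname{vol}\{V<1\}$.

*Proof.* Let $\phi_t$ be the local flow of $F$. By (5) and (9),
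$$V-s\le V_\tau\le V,\qquad\sum_{i:\,V_i\ge V+\eta}w_i\le Ne^{-\tau\eta}\le\frac\gamma{16S}. \tag{10}$$

*Step 1: Behavior near the origin.* Put $I=\{V_0\le2\alpha\}=\{V\le2\alpha\}$. On $I$, we have $V=V_0$ and $V_i\ge V+\eta$ for all $i\ge1$. Thus (3), (4) and (10) give
$$\nabla V_0\cdot F\le-\gamma+2S\cdot\frac\gamma{16S}\le-\frac\gamma2\qquad\text{on }\{\alpha\le V_0\le2\alpha\}.$$
On $\{V_0\le\alpha\}$ we have $F=F_0$, so $V_0$ strictly decreases there away from the origin. Hence $I$ is forward invariant and is attracted to the origin. A trajectory spends at most $2\alpha/\gamma\le1/(2\gamma)$ units of time in the band $\{\alpha\le V_0\le2\alpha\}$.

*Step 2: Construction of $W$.* Put $\psi=1-s-V_\tau$ and $O=\{\psi>0\}$. By (10), $O\subseteq\{V<1\}$ and $\psi\le1$. Also $\psi\ge1/4$ on $I$. On $O$, define
$$\omega=-(1-\chi)\,\nabla V_0\cdot F+\frac\chi\psi.$$
This smooth function is positive away from the origin. Outside $I$, it equals $1/\psi\ge1$.

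Let $\mathcal B$ be the open set of states whose trajectories remain in $O$ and enter $\{V_0<\alpha\}$. On $\mathcal B$, set
$$Z(x)=\int_0^\infty\omega(\phi_tx)\,dt=\int_0^{t_1}\omega(\phi_tx)\,dt+V_0(\phi_{t_1}x), \tag{11}$$
where $t_1$ is any time with $V_0(\phi_{t_1}x)\le\alpha$. Since $t_1$ can be chosen locally constant, $Z$ is smooth. It is positive definite, satisfies $\nabla Z\cdot F=-\omega$, and equals $V_0$ on $\{V_0\le\alpha\}$.

We claim that every sublevel set $\{x\in\mathcal B:Z(x)\le\ell'\}$ is compact. A trajectory from this set enters $I$ by time $\ell'$, because $\omega\ge1$ outside $I$. Until then,
$$\Big|\frac d{dt}\log\psi\Big|\le S\omega.$$
The whole trajectory therefore lies in the compact set $\{\psi\ge e^{-S\ell'}/4\}\subseteq O$. Both properties pass to limits of initial states. Such limits lie in $\mathcal B$, and continuity of $Z$ proves the claim.

Choose a smooth nondecreasing function $\theta$ with $\theta(r)=r$ for $r\le3/2$ and $\theta(r)=2$ for $r\ge3$. Define
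$$W=\theta(Z/\ell)\ \text{ on }\mathcal B,\qquad W=2\ \text{ elsewhere}. \tag{12}$$
Since $\{Z\le3\ell\}$ is a compact subset of $\mathcal B$, the function $W$ is smooth on $\mathbb R^n$. Its region is $\mathcal C=\{Z\le\ell\}$. Properties 1 and 2 follow, using $\ell+1/(2\gamma)\le2\ell$.

*Step 3: Volume of the region.* Put $A=\{2\alpha<V<1\}$. On $A$ we have $F=F_\tau$. Proposition 1, together with (3), (4), (9) and (10), gives
$$\nabla V_\tau\cdot F-\frac1\tau\operatorname{div}F\le-\gamma+2S\cdot\frac\gamma{16S}+\frac\Delta\tau\le-\frac{3\gamma}4.$$
Apply Lemma 1 with $\Phi=V_\tau$. By (9), the exceptional set satisfies $\operatorname{vol}\mathcal E\le\varepsilon\operatorname{vol}A$.

Take $x\in A\setminus\mathcal E$ with $V(x)\le c=1-4s$. For $t<t_A(x)$,
$$V_\tau(\phi_tx)\le1-3s-\frac{\gamma t}2,\qquad V(\phi_tx)\le1-2s-\frac{\gamma t}2.$$
The trajectory thus leaves $A$ by time $2/\gamma$, and it does so by entering $I$. Until then $\psi\ge2s$, so this part of the trajectory contributes at most $1/(\gamma s)$ to (11).

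By Step 1, a trajectory starting in $I$ contributes at most $2\alpha+4/(2\gamma)$. Consequently,
$$Z(x)\le\frac1{\gamma s}+\frac12+\frac2\gamma\le\ell.$$
The same bound holds for $x\in I$. Hence $\{V\le c\}\setminus\mathcal C\subseteq\mathcal E$, which proves Property 3. $\blacksquare$

Every region in Theorem 1 lies in $\mathcal D$. Letting $\varepsilon\to0$ and then $c\to1$ shows that $\{V<1\}\setminus\mathcal D$ is a null set. Therefore,
$$\operatorname{vol}\{V<1\}\le\operatorname{vol}\mathcal D. \tag{13}$$

**Remark 1.** For a fixed certificate and a fixed $c$, the threshold (9) is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. At that threshold, so is the Lipschitz constant of (8) on $X$. The number of functions enters only through $\log N$. If the $F_i$ are $\Lambda$-Lipschitz on $X$, one may take $\Delta=n\Lambda$. The feedback is in closed form, and evaluating $W$ takes one simulation of length at most $4\ell$.

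### B. Polynomial certificates

The simulation can be eliminated when the origin has a nondegenerate exponential certificate.

**Corollary 1.** Fix a min-type certificate and $c\in(0,1)$. Suppose that $\nabla^2V_0(0)$ is positive definite and that $\nabla V_0\cdot F_0\le-c_0|x|^2$ near the origin, for some $c_0>0$. Then there is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, some polynomial CLBF of degree at most $\varepsilon^{-C}$ satisfies Property 3 of Theorem 1.

*Proof.* Take equality in (9). All constants below are independent of $\varepsilon$.

On $\{Z\le3\ell\}$, formula (11) holds with $t_1=4\ell$, and $\psi\ge e^{-3S\ell}/4$ along trajectories. There $DF=O(\tau)$, and the derivatives of $F$ and $\omega$ up to order three are bounded by a polynomial in $\tau$. Gronwall's inequality, applied to the variational equations, gives
$$\|W\|_{C^3}\le e^{O(\tau)}=\varepsilon^{-O(1)}.$$

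Outside $\{V_0\le\alpha\}$, we have $W\ge\alpha/\ell$, and $\omega\ge\min\{\gamma/2,1\}$ wherever it is defined. Together with the hypotheses at the origin, this gives a constant $c_1>0$ such that, on $\{W\le3/2\}$,
$$W\ge c_1|x|^2,\qquad\nabla W\cdot F\le-c_1|x|^2,\qquad|F|\le|x|/c_1. \tag{14}$$

We use the simultaneous Jackson theorem [17]: a $C^3$ function supported in a fixed ball can be approximated there in $C^2$, by a polynomial of degree at most $d$, with error $O(\|\cdot\|_{C^3}/d)$. Apply it to $W-2$ on $B(0,4R)$. For any fixed small $\nu>0$, we obtain a polynomial $P$ of degree at most $d=\varepsilon^{-O(1)}$ with
$$\|P-W\|_{C^2(B(0,4R))}\le\nu,\qquad P(0)=0,\qquad\nabla P(0)=0.$$
The last two conditions are arranged by subtracting a small affine function. Put
$$\widetilde P=P+\Big(\frac{2|x|}{3R}\Big)^{2d},$$
taking $d$ larger than a suitable constant. There are three ranges of $|x|$.

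- On $B(0,R)$, the added term has $C^2$ norm at most $\nu$. Thus $|\widetilde P-W|=O(\nu|x|^2)$ and $|\nabla\widetilde P-\nabla W|=O(\nu|x|)$.
- For $R\le|x|\le4R$, we have $W=2$, so $\widetilde P\ge2-\nu$.
- For $|x|\ge4R$, Chebyshev's growth bound on lines through the origin gives $|P(x)|\le3(|x|/2R)^d$. Hence $\widetilde P\ge2$.

For small $\nu$, it follows that
$$\{W\le1\}\subseteq\{\widetilde P\le5/4\}\subseteq\{W\le3/2\}.$$
By (14), $\frac45\widetilde P$ is a CLBF, and its region contains that of $W$. $\blacksquare$

## V. Computing a min-type certificate

Theorem 1 reduces the problem to finding a min-type certificate. We construct one from a local stabilizer.

**Assumption 1.** There are a smooth positive definite $V_0:\mathbb R^n\to\mathbb R$ and a smooth $\kappa_0:\mathbb R^n\to U$ such that $\{V_0\le2\}\subseteq\operatorname{int}X$ and $\nabla V_0\cdot F_0<0$ on $\{V_0\le2\}\setminus\{0\}$.

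This holds, for example, if $f(0)=0$, $0\in\operatorname{int}U$, and the linearization is stabilizable. In that case $V_0$ can also be chosen to meet the hypotheses of Corollary 1.

### A. Unactuated and freely actuated components

Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$, with $1\le k\le n$. Suppose that (1) has the form
$$\dot y=p(x,u),\qquad\dot z=\tilde p(x,u)+v, \tag{15}$$
with input $(u,v)$. Suppose also that:

- $U\supseteq U_0\times\mathbb R^{n-k}$ for a nonempty compact set $U_0$;
- every section $\{z:(y,z)\in X\}$ is convex.

**The choice $k=n$ is always available.** In that case $z$, $v$ and all terms involving them are omitted, and there is no convexity condition on $X$.

Choose $L,M\ge1$ such that $|p|\le M$ on $X\times U_0$ and $p(\cdot,u)$ is $L$-Lipschitz on $X$ for every $u\in U_0$. Fix $T\ge1$ and $\delta\in(0,1]$ with $V_0\le1/8$ on $B(0,2\delta)$.

Let $\mathcal D_{T,\delta}$ be the set of states that an input with values in $U_0\times\mathbb R^{n-k}$ can steer into $B(0,\delta)$, within time $T$, while staying in $X_\delta$.

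### B. Construction

Set
$$\lambda=2L+1,\qquad b=\frac\delta{16},\qquad r^2=\frac{b^2e^{-\lambda T}}8,\qquad h=\frac{r^2e^{-2LT}}{16(M^2+L)},$$
$$\sigma=\frac{h^2}{4R^2},\qquad G=\frac{1+2Me^{\lambda T}/b}{2\sigma h^2}.$$
In particular, $r\le b\le1/16$ and $Mh\le b$.

**Algorithm 1.**

1. Choose an $h^2$-net of the ball of radius $R$ in $\mathbb R^k$, with at most $(3R/h^2)^k$ nodes. Call a node $\xi$ *terminal* if $|\xi|\le3\delta/2$.

2. Draw an edge $\xi\to\xi'$ whenever there is a label $(\zeta,u)$ such that
$$(\xi,\zeta)\in X_{\delta/2},\qquad u\in U_0,\qquad|\xi+h\,p((\xi,\zeta),u)-\xi'|\le h^2. \tag{16}$$

3. By breadth-first search, find the graph distance from each node to the terminal nodes. Keep the nodes $\xi_1,\dots,\xi_N$ whose distances $d_j$ satisfy $hd_j\le T$.

4. For each nonterminal $j$, choose an edge to a node $j'$ with $d_{j'}=d_j-1$, and record its label $(\zeta_j,u_j)$. For terminal $j$, take $\zeta_j=0$ and any $u_j\in U_0$.

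5. Return $(V_0,\kappa_0)$ together with
$$V_j(x)=\tfrac14+Q_j(y)+\sigma|z-\zeta_j|^2+H_j(z),\qquad Q_j(y)=e^{\lambda hd_j}\,\frac{|y-\xi_j|^2+r^2}{b^2},$$
$$\kappa_j(x)=\big(u_j,\ -\tilde p(x,u_j)-G(z-\zeta_j)\big).$$

To define $H_j$, let $Y_j=\{z:(\xi_j,z)\in X_{\delta/4}\}$. This set contains $\zeta_j$. It is convex because $X_{\delta/4}$ is an intersection of translates of $X$. Let $H_j$ be the convolution of
$$b^{-1}\max\{0,\operatorname{dist}(z,Y_j)-b/2\}$$
with a nonnegative mollifier of radius $b/2$. Then $H_j$ is smooth, convex and nonnegative. It vanishes on $Y_j$, and it is at least $1$ where $\operatorname{dist}(z,Y_j)\ge2b$.

For $k=n$, each $V_j$ with $j\ge1$ is a quadratic and each corresponding $\kappa_j$ is constant.

### C. Completeness

**Theorem 2.** Under Assumption 1 and the hypotheses of Section V-A, Algorithm 1 returns a min-type certificate with $V\le1/2$ on $\mathcal D_{T,\delta}$ and
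$$N\le\Big(2^{32}R\,(M^2+L)^2\,\delta^{-4}\,e^{(8L+2)T}\Big)^k. \tag{17}$$
Consequently, for each $\varepsilon\in(0,1)$, formulas (8)–(12) with $c=1/2$ give a CLBF whose region contains $\mathcal D_{T,\delta}$, except for a set of volume at most $\varepsilon\operatorname{vol}\mathcal D$.

*Proof.* Bound (17) follows by substituting the value of $h$ into $(3R/h^2)^k$. The final assertion follows from Theorem 1 and (13), once we check safety, decrease and coverage.

*Safety.* Suppose that $j\ge1$ and $V_j(x)\le5/4$. Then $Q_j(y)\le1$ and $H_j(z)<1$. Hence
$$|y-\xi_j|\le b,\qquad\operatorname{dist}(z,Y_j)<2b.$$
Thus $x$ is within $3b$ of $X_{4b}$, so $x\in\operatorname{int}X$. Together with Assumption 1 and $V_j>1/4$, this proves the first condition of Definition 1.

*Decrease.* Assumption 1 gives (2) for $i=0$. For $j\ge1$, we prove the stronger implication
$$V(x)\le1,\quad V_j(x)\le V(x)+h^2\ \Longrightarrow\ \nabla V_j\cdot F_j\le-\frac{e^{-\lambda T}}{16}. \tag{18}$$

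Put $a=y-\xi_j$. By the safety argument, $|a|\le b$ and $x\in X$. Convexity and $H_j(\zeta_j)=0$ give $\nabla H_j(z)\cdot(z-\zeta_j)\ge0$. Therefore,
$$\nabla V_j\cdot F_j\le\frac{2e^{\lambda hd_j}}{b^2}\,a\cdot p(x,u_j)-2G\sigma|z-\zeta_j|^2. \tag{19}$$
If $|z-\zeta_j|>h$, the choice of $G$ makes the right side at most $-1$.

Suppose instead that $|z-\zeta_j|\le h$. The node $j$ cannot be terminal. Otherwise $|x|\le2\delta$, so that $V(x)\le1/8$, contradicting $1/4<V_j(x)\le V(x)+h^2$.

Let $j'$ be the successor of $j$, and put
$$\beta=\xi_{j'}-\xi_j,\qquad p_j=p((\xi_j,\zeta_j),u_j).$$
By (16), $|\beta-hp_j|\le h^2$ and $|\beta|\le2Mh$. The point $(\xi_{j'},z)$ is within $3b$ of $(\xi_j,\zeta_j)\in X_{8b}$, so $H_{j'}(z)=0$. Also $\sigma|z-\zeta_{j'}|^2\le h^2$. The inequality $V_j\le V_{j'}+h^2$ thus gives
$$Q_j(y)\le Q_{j'}(y)+2h^2.$$

Put $q=|a|^2+r^2$, and multiply by $b^2e^{-\lambda hd_{j'}}\le1$. We obtain
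$$e^{\lambda h}q\le q-2a\cdot\beta+|\beta|^2+2h^2.$$
It follows that $2a\cdot p_j\le-\lambda q+7M^2h$. By the Lipschitz bound,
$$\begin{aligned}2a\cdot p(x,u_j)&\le2a\cdot p_j+2L|a|(|a|+h)\\&\le-q+(7M^2+L)h\ \le\ -r^2/2.\end{aligned}$$
Substituting into (19) proves (18).

*Coverage.* Let $x\in\mathcal D_{T,\delta}$. Take a trajectory $x(t)=(y(t),z(t))$ as in the definition, with arrival time $t_f\le T$. We construct a path $\xi^0,\dots,\xi^J$ in the graph, where $J=\lfloor t_f/h\rfloor$, whose errors $a_i=\xi^i-y(ih)$ satisfy $|a_i|\le r$.

Choose $\xi^0$ with $|a_0|\le h^2$. Suppose that the path has been constructed up to an index $i<J$. Let $\bar p$ be the mean of $\dot y$ over $[ih,(i+1)h]$. There is a time $t$ in this interval with
$$a_i\cdot p(x(t),u(t))\le a_i\cdot\bar p.$$
Since $|\xi^i-y(t)|\le|a_i|+Mh\le2b$, we have $(\xi^i,z(t))\in X_{\delta/2}$.

Put $p^i=p((\xi^i,z(t)),u(t))$. The point $\xi^i+hp^i$ has norm at most $R$, so there is a node $\xi^{i+1}$ within $h^2$ of it. By (16), $\xi^i\to\xi^{i+1}$ is an edge. Moreover,
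$$a_i\cdot(p^i-\bar p)\le L|a_i|(|a_i|+Mh),\qquad|a_{i+1}-a_i-h(p^i-\bar p)|\le h^2.$$
Expanding the square gives
$$|a_{i+1}|^2\le(1+2Lh)|a_i|^2+11LM^2h^2.$$
Iterating yields $|a_{i+1}|^2\le7M^2he^{2LT}\le r^2$, which completes the induction.

The last node is terminal, because $|\xi^J|\le\delta+Mh+r\le3\delta/2$. Thus $\xi^0$ is one of the retained nodes, say $\xi_j$. Since $x\in X_\delta$ and $|y-\xi_j|\le h^2$, we have $H_j(z)=0$. Hence
$$V_j(x)\le\frac14+e^{\lambda T}\,\frac{h^4+r^2}{b^2}+h^2\le\frac14+\frac3{16}+\frac1{16}=\frac12.\qquad\blacksquare$$

**Corollary 2.** Under Assumption 1, for every $\varepsilon\in(0,1)$ there is a CLBF with
$$\mathcal C\subseteq\mathcal D,\qquad\operatorname{vol}\mathcal C\ge(1-\varepsilon)\operatorname{vol}\mathcal D.$$

*Proof.* By continuous dependence, each point of $\mathcal D$ has a neighborhood that one bounded input steers into $\{V_0<1\}$ in finite time, at positive distance from $\partial X$. In particular, $\mathcal D$ is open. Choose a compact $K\subseteq\mathcal D$ with
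$$\operatorname{vol}(\mathcal D\setminus K)\le\frac\varepsilon2\operatorname{vol}\mathcal D,$$
and cover it by finitely many such neighborhoods.

Take $\delta\in(0,1]$ small enough that the corresponding trajectories and $\{V_0\le1\}$ lie in $X_\delta$, and that $V_0\le1/8$ on $B(0,2\delta)$. The feedback $\kappa_0$ steers $\{V_0\le1\}$ into $B(0,\delta)$ in bounded time with bounded inputs. Hence $K\subseteq\mathcal D_{T,\delta}$ for $k=n$, some $T$, and some compact $U_0\subseteq U$. Apply Theorem 2 with $\varepsilon/2$. $\blacksquare$

**Remark 2.** The state dimension does not appear in (17). In high dimension, capturing most of the volume may require a clearance that shrinks with $n$. For fixed $k$, $L$ and $T$, the number of functions is still polynomial in $n$ when $R$, $M$ and $1/\delta$ are. This bounds the number of functions and of edge tests. It does not bound the cost of one test (16), which is a feasibility problem in $(\zeta,u)$ and need not be convex.

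## VI. An example and a lower bound

**Example 1.** Consider $\dot x=u$ with $U=\mathbb R^2$, on the annulus
$$X=\{x:1/2\le|x-o|\le7/2\},\qquad o=(2,0).$$
Let $\Sigma$ be the circle of radius $2$ about $o$. Place $320$ equally spaced points $\xi_{-159},\dots,\xi_{160}$ in order along $\Sigma$, with $\xi_0=0$. Their spacing is $\rho\le\pi/80$. For $j\ne0$, put $j'=j-\operatorname{sign}j$. Define
$$V_j=2|j|\rho^2+|x-\xi_j|^2,\qquad\kappa_0=-x,\qquad\kappa_j=\xi_{j'}-\xi_j\quad(j\ne0).$$

Expanding $V_j\le V_{j'}$ gives $\nabla V_j\cdot\kappa_j\le-\rho^2$. The set $\{V\le1\}$ lies within distance $1$ of $\Sigma$. These pairs therefore form a min-type certificate.

Since $2|j|\rho^2\le1/2$, the set $\{V\le3/4\}$ contains the $1/4$-neighborhood of $\Sigma$, and so surrounds the obstacle. Theorem 1 gives a CLBF that certifies all of this set except for an arbitrarily small volume.

The next result is a quantitative form of the classical obstruction. It applies to Example 1 with $r=1/4$ and $K=\{V\le3/4\}$.

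**Proposition 2.** Let $n\ge2$ and $\operatorname{dist}(o,X)\ge2r>0$. Suppose that $K\subseteq X$ contains the $r$-neighborhood of a sphere $\Sigma$ centered at $o$. Let $F$ be any $\Lambda$-Lipschitz vector field on $X$, and let $T>0$. Then $K$ contains an open ball of radius $re^{-\Lambda T}$ from which every trajectory either leaves $X$ by time $T$ or satisfies $|x(T)|>r$.

*Proof.* By Kirszbraun's theorem, extend $F$ to a $\Lambda$-Lipschitz field on $\mathbb R^n$. Suppose that every trajectory from $\Sigma$ avoids $o$ on $[0,T]$ and ends in $\{|x|<2r\}$. This ball does not contain $o$, since $0\in X$. Then $\Sigma$ would be contractible in $\mathbb R^n\setminus\{o\}$, which is false.

Hence some trajectory from $\Sigma$ either hits $o$ or ends with norm at least $2r$. By Gronwall's inequality, any trajectory starting at distance less than $re^{-\Lambda T}$ from its initial point remains at distance less than $r$ from it on $[0,T]$. $\blacksquare$

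In this setting, reducing the failure volume to $\varepsilon$ requires
$$\Lambda T\ge\frac1n\log\frac1\varepsilon-O(1).$$
In Theorem 1, the time needed to enter and remain in $B(0,r)$ is bounded independently of $\varepsilon$, while $\Lambda=O(\log(1/\varepsilon))$. This dependence on $\varepsilon$ is therefore optimal up to a constant factor, and the theorem cannot hold in general with $\varepsilon=0$.

## VII. Conclusions

For smooth control-affine systems with a convex input set, a compact safe set, and a smooth local stabilizer, requiring one smooth certificate costs an arbitrarily small volume of the safely controllable set. A graph search supplies local functions, and a softmax patches their controllers without any compatibility condition.

Every state in the resulting region is certified. The near-maximality guarantee concerns volume only, so a prescribed initial state may be excluded. The constants in (17) are conservative and grow exponentially with the horizon, and we have not tested the construction numerically. Choosing the nodes adaptively from counterexamples is a natural next step.
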